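# A short proof of the central limit theorem, with corrected variance, for the smoothed partial area under the ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem for Li and Potiron's smoothed estimator of the partial area under the receiver operating characteristic curve and the ordinal dominance curve, over an interval inside $(0,1)$. We assume two independent samples of comparable size, with continuous and strictly increasing distribution functions on the positive half-line. The smoothing bias and the grid step must be $o(n^{-1/2})$. The proof rests on one deterministic identity and one variance bound. It uses neither densities nor convergence of processes. The variance in the original statement is incorrect, so we prove the theorem with the correct variance and a consistent estimator of it. The argument extends to weights of bounded variation.

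**Keywords:** ROC curve; ordinal dominance curve; partial area; delta-sequence; central limit theorem

## 1 Introduction

This paper concerns the partial area under the receiver operating characteristic (ROC) curve and the ordinal dominance curve (ODC). For two cumulative distribution functions (cdfs) $F$ and $G$, these curves are

$$ROC(u)=1-G(F^{-1}(1-u)),\qquad ODC(u)=F(G^{-1}(u)).\tag{1}$$

In medicine, the partial area summarizes a diagnostic test over the range of error rates that matters in practice. [Li and Potiron], henceforth LP, estimate it by smoothing both cdfs with a delta-sequence and summing the resulting curve over a grid. Their main result, Theorem 2, is a central limit theorem (CLT) for this estimator, in an infeasible and a feasible form.

That theorem needs a correction. Its condition on the grid cannot be satisfied as printed. Once this misprint is repaired, the stated variance is too large in every model that the theorem covers. We therefore prove the CLT for the same estimators, under a subset of LP's repaired conditions, with the correct variance. We also show that the original normalizations fail.

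For unsmoothed estimators, asymptotic normality is well known. [He and Escobar, 2008] use trimmed U-statistics, and [Yang et al., 2017] develop normal and jackknife approximations. [Hsieh and Turnbull, 1996] approximate the whole empirical curve by a Gaussian process. [Wechsung and Konietschke, 2023] treat a two-way partial area by Hadamard differentiability, and their linear term has the same form as ours. [Beare and Kaji, 2026] obtain convergence of the curve in $L^1$ from Donsker's theorem and the delta method.

Smoothed ROC curves are studied in [Lloyd, 1998]. To reach them by the delta method, one also needs a limit theorem for smoothed empirical processes, as in [van der Vaart, 1994]. LP's own route takes eleven lemmas and passes through density estimators, quantile CLTs and the curve as a process.

Theorem 1 below is the corrected CLT with its feasible form. Theorem 2 extends it to nonnegative weights of bounded variation. Propositions 1 and 2 show that the correction is necessary. LP's pointwise result, their Theorem 1, is neither used nor reproved here.

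The main argument is to compare the two areas before taking any limit. A change of variables and an integration by parts remove the estimated quantiles, up to two small rectangles at the ends of the interval. Conditionally on one sample, what remains is an average of bounded independent variables. The only probabilistic limit theorems needed are the law of large numbers and the CLT for bounded i.i.d. variables.

The ingredients have precedents. The closest is [Wei and Zitikis, 2023], who bound the gap between an integrated quantile and an integrated cdf by a rectangle, and then mix over levels to treat weights. Lemma 2 is a two-sample version of their Corollary 2.1. Separating two linear terms from a cross term goes back to [Chernoff and Savage, 1958]. Our variance estimator is a smoothed and winsorized form of the one in [DeLong et al., 1988]. The contribution is to combine these ideas into a direct proof for general delta-sequences, with the bias controlled only on the interval of integration.

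## 2 Setting

In this section, we fix notation that covers both curves at once.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent positive random variables. The $X_i$ have cdf $F$ and the $Y_j$ have cdf $G$. We write $X$ and $Y$ for generic copies. Limits are taken as $n\to\infty$, with $m=m(n)$.

Fix $0<v_0<v<1$, and let $C$ be either curve in (1). The partial area is

$$A=\int_{v_0}^v C(u)\,du .$$

Put $Q(u)=F^{-1}(1-u)$ if $C=ROC$, and $Q(u)=G^{-1}(u)$ if $C=ODC$. Let $J$ be the closed interval with endpoints $Q(v_0)$ and $Q(v)$, and let $\pi x$ be the point of $J$ nearest to $x$.

## 3 Estimation

In this section, we recall LP's estimator and define the variance and its estimator.

Given a function $\delta=\delta_n\ge0$ with integral one, set

$$K(t,x)=\int_0^t\delta(s-x)\,ds,\qquad \widehat F(t)=\frac1n\sum_{i=1}^nK(t,X_i),\qquad \widehat G(t)=\frac1m\sum_{j=1}^mK(t,Y_j).$$

As functions of $t\in[0,\infty]$, these are continuous and nondecreasing, vanish at $0$, and take values in $[0,1]$. Let $\widehat F^{-1}(u)=\inf\{t\ge 0:\widehat F(t)=u\}$ with $\inf\emptyset=\infty$, and define $\widehat G^{-1}$ in the same way. Replacing the cdfs and quantiles by these estimators defines $\widehat C$, $\widehat Q$ and $\widehat\pi$.

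With $\Delta=(v-v_0)/M$ and $v_k=v_0+k\Delta$, LP's estimator is

$$\widehat A=\sum_{k=0}^{M-1}\widehat C(v_k)\Delta .$$

For both curves, the asymptotic variance is

$$\sigma^2=\operatorname{Var}G(\pi X)+\lambda\operatorname{Var}F(\pi Y),\tag{2}$$

where $\lambda=\lim n/m$. We estimate it by

$$\widehat\sigma^2=s_X^2+\frac nm\,s_Y^2,\tag{3}$$

where $s_X^2$ is the sample variance of the $\widehat G(\widehat\pi X_i)$ and $s_Y^2$ is that of the $\widehat F(\widehat\pi Y_j)$.

For a known weight $h$, the weighted area and LP's estimator of it are

$$A_h=\int_{v_0}^vC(u)h(u)\,du,\qquad \widehat A_h=\sum_{k=0}^{M-1}\widehat C(v_k)h(v_k)\Delta .$$

If $h$ has bounded variation on $[v_0,v]$, there is a finite signed measure $\nu$ on $[v_0,v]$ such that $h(u)=\nu([u,v])$ outside a countable set. Let $\pi_c$ be defined as $\pi$, with $c$ in place of $v$, and put

$$\varphi(x)=\int G(\pi_cx)\,\nu(dc),\qquad \psi(y)=\int F(\pi_cy)\,\nu(dc),\qquad \sigma_h^2=\operatorname{Var}\varphi(X)+\lambda\operatorname{Var}\psi(Y).$$

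Using $\widehat F$, $\widehat G$ and $\widehat\pi_c$ gives $\widehat\varphi$ and $\widehat\psi$. We define $\widehat\sigma_h^2$ as in (3), from the $\widehat\varphi(X_i)$ and the $\widehat\psi(Y_j)$.

## 4 Theory

Write $\varepsilon_F=\widehat F-F$ and $\varepsilon_G=\widehat G-G$, and measure the smoothing bias by

$$\beta=\sup_{t\in J}\big(|\mathbb E\varepsilon_F(t)|+|\mathbb E\varepsilon_G(t)|\big).$$

**Condition 1.** We have $\delta\ge0$, $\int_{\mathbb R}\delta=1$, and $\int_{|t|\ge\kappa}\delta(t)\,dt\to0$ for each $\kappa>0$.

**Condition 2.**

(a) The ratio $n/m$ tends to $\lambda\in(0,\infty)$.

(b) The cdfs $F$ and $G$ are continuous and strictly increasing on $[0,\infty)$.

(c) The bias satisfies $\sqrt n\,\beta\to0$.

(d) The grid step satisfies $\sqrt n\,\Delta\to0$.

These conditions follow from LP's, with three points of reading.

- Their Condition 3(a) asks for $\Delta\to0$ and $\sqrt n/\Delta\to0$, which is impossible. We read it as $\sqrt n\Delta\to0$, which is what their Equation (122) needs.
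- Their Condition 3(c) says in words that the rescaled bias vanishes uniformly, so we read it with absolute values. Under their convention for $\vee$ and $\wedge$, its interval contains $J$ for both curves.
- The factor $1/n$ in their estimator of the density of $G$ is read as $1/m$.

We do not need their Conditions 1(b), 2(a), 2(f) and 3(b), nor the differentiability in their Condition 2(e).

Let $N$ be a standard normal variable. The main result is the corrected form of LP's Theorem 2.

**Theorem 1.** *Assume Conditions 1 and 2. For both the ROC curve and the ODC, we have $\sigma>0$ and*

$$\sqrt n\,\frac{\widehat A-A}{\sigma}\xrightarrow{\mathcal D}N,\qquad \sqrt n\,\frac{\widehat A-A}{\widehat\sigma}\xrightarrow{\mathcal D}N .$$

The next result is the counterpart of LP's Theorem 3.

**Theorem 2.** *Assume Conditions 1 and 2. Let $h\ge0$ have bounded variation on $[v_0,v]$, with $\int_{v_0}^vh>0$. For both curves, we have $\sigma_h>0$ and*

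$$\sqrt n\,\frac{\widehat A_h-A_h}{\sigma_h}\xrightarrow{\mathcal D}N,\qquad \sqrt n\,\frac{\widehat A_h-A_h}{\widehat\sigma_h}\xrightarrow{\mathcal D}N .$$

Bounded variation is an assumption that LP do not make. Some regularity is unavoidable: a density can be redefined as zero on all the grid points, and then $\widehat A_h=0$.

We now compare (2) with the variance in LP's Equations (12), (13), (18) and (19). When $F$ and $G$ have densities $f$ and $g$, their variance is

$$V_p=\int_{v_0}^v\big(1+2(v-u)\big)V(u)\,du,\qquad V(u)=\big[F(1-F)g^2+\lambda G(1-G)f^2\big](Q(u))\;Q'(u)^2 .$$

**Proposition 1.** *Assume Conditions 1 and 2. Assume also, as LP do, that $f$ and $g$ are continuous, with $f>0$ on $J$ if $C=ROC$ and $g>0$ on $J$ if $C=ODC$. Then $\sigma^2\le(v-v_0)V_p$. Hence $\sqrt n(\widehat A-A)/\sqrt{V_p}$ has a normal limit with variance at most $v-v_0<1$.*

The discrepancy has two sources. LP's Lemma 6 gives $F(s)(1-F(s))$ as the limiting covariance at $s<t$, whereas it is $F(s)(1-F(t))$. Also, their Equation (109) adds the integral of the variance to the double integral of the covariance, although the latter is already the whole variance.

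## 5 Numerical example

In this section, an exact calculation shows that LP's feasible statistics fail as well. Let $\widehat V_p$ be their variance estimator, given by their Equations (20) and (21).

**Proposition 2.** *Take $F(t)=G(t)=1-e^{-t}$, $m=M=n$, $[v_0,v]=[1/4,3/4]$, and let $\delta$ be the uniform density on $[0,n^{-2/3}]$. All of LP's conditions hold, as read in Section 4. For both curves,*

$$\sigma^2=\frac1{12},\qquad V_p=\frac{11}{32},\qquad \widehat V_p\ge\frac{11}{64}-o_{\mathbb P}(1).$$

*In particular, $\sqrt n(\widehat A-A)/\widehat V_p^{1/2}$ does not converge in distribution to $N$.*

In this model, confidence intervals based on $V_p$ are about twice as long as they should be.

## 6 Conclusion

Under Conditions 1 and 2, the smoothed partial area is, to first order, a difference of two averages of bounded variables. This gives its CLT, its variance and a variance estimator, without estimating a density. LP's estimator needs no change, but its standard error should be computed from (3).

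## Supplementary materials

## 7 Proofs

Conditions 1 and 2 are in force throughout, so $F$ and $G$ are homeomorphisms from $[0,\infty]$ onto $[0,1]$. We write $\|\cdot\|$ for the supremum norm on $[0,\infty]$. Since $K(t,x)=\int_{-x}^{t-x}\delta$, Condition 1 gives

$$K(t,x)\to\mathbf 1\{x\le t\}\qquad\text{for } x>0,\ t\ge0,\ x\neq t.\tag{4}$$

The first lemma is the classical consistency statement (compare [Winter, 1973]).

**Lemma 1.** *The norms $\|\varepsilon_F\|$ and $\|\varepsilon_G\|$ tend to zero in probability. Moreover, for $0\le u\le1$,*

$$|G(\widehat G^{-1}(u))-u|\le\|\varepsilon_G\|,\qquad |F(\widehat F^{-1}(u))-u|\le\|\varepsilon_F\|.\tag{5}$$

*Proof of Lemma 1.* For finite $t$, we have $\operatorname{Var}\widehat G(t)\le1/m$, and $\mathbb E\widehat G(t)\to G(t)$ by (4) and dominated convergence. For each integer $\ell\ge1$, monotonicity gives

$$\|\varepsilon_G\|\le\frac1\ell+\max_{0\le k<\ell}\big|\varepsilon_G(G^{-1}(k/\ell))\big| .$$

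Hence $\|\varepsilon_G\|\to0$ in probability. If $t=\widehat G^{-1}(u)$ is finite, then $\widehat G(t)=u$. Otherwise $\widehat G(t)\le u\le G(t)=1$. Both cases give (5). The proof for $F$ is the same. □

The second lemma removes the estimated quantiles, and it is deterministic. Write $R=F\circ G^{-1}$ and $\widehat R=\widehat F\circ\widehat G^{-1}$. Let $\omega$ be the modulus of continuity of $R$ on $[0,1]$, and put

$$\eta=\|\varepsilon_F\|+\omega(2\|\varepsilon_G\|).$$

**Lemma 2.** *Let $0<p\le q<\infty$, $a=G(p)$ and $b=G(q)$. Then*

$$\int_a^b(\widehat R-R)\,du=\int_p^q\varepsilon_F\,d\widehat G-\int_p^q\varepsilon_G\,dF+\rho(p)-\rho(q),\tag{6}$$

*where $\rho(t)=\int_{G(t)}^{\widehat G(t)}\big(\widehat R(u)-F(t)\big)\,du$ satisfies $|\rho(t)|\le\eta\,|\varepsilon_G(t)|$.*

*Proof of Lemma 2.* For finite $t$, we have $\widehat G^{-1}(u)\le t$ if and only if $u\le\widehat G(t)$. So we may change variables, and then integrate by parts:

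$$\begin{aligned}\int_{\widehat G(p)}^{\widehat G(q)}\widehat R\,du-\int_a^bR\,du&=\int_p^q\widehat F\,d\widehat G-\int_p^qF\,dG\\&=\int_p^q\varepsilon_F\,d\widehat G-\int_p^q\varepsilon_G\,dF+F(q)\varepsilon_G(q)-F(p)\varepsilon_G(p).\end{aligned}$$

Adding $\int_a^{\widehat G(p)}\widehat R\,du-\int_b^{\widehat G(q)}\widehat R\,du$ to both sides gives (6).

To bound $\rho(t)$, let $u$ lie between $G(t)$ and $\widehat G(t)$, and put $s=\widehat G^{-1}(u)$. By (5), $|G(s)-G(t)|\le2\|\varepsilon_G\|$. Therefore

$$|\widehat R(u)-F(t)|=|\varepsilon_F(s)+R(G(s))-R(G(t))|\le\eta .$$

The interval of integration has length $|\varepsilon_G(t)|$, which gives the bound. □

The third lemma removes the smoothing. Let $F_n$ and $G_m$ be the empirical cdfs, and define

$$L(p,q)=\int_p^q(F_n-F)\,dG-\int_p^q(G_m-G)\,dF .$$

**Lemma 3.** *Uniformly over $[p,q]\subset J$,*

$$n\,\mathbb E\Big(\int_p^q\varepsilon_F\,d\widehat G-\int_p^q\varepsilon_G\,dF-L(p,q)\Big)^2\to0 .$$

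*Proof of Lemma 3.* The quantity in parentheses is $Z-Z'$, where

$$Z=\int_p^q\varepsilon_F\,d\widehat G-\int_p^q(F_n-F)\,dG,\qquad Z'=\int_p^q(\widehat G-G_m)\,dF .$$

Put $e(t,x)=K(t,x)-\mathbf 1\{x\le t\}$. Then

$$Z=\frac1n\sum_{i=1}^nD(X_i)-\int_p^qF\,d\varepsilon_G,\qquad D(x)=\int_p^qK(t,x)\,d\varepsilon_G(t)+\int_p^qe(t,x)\,dG(t).$$

Since $K(\cdot,x)$ is nondecreasing with values in $[0,1]$, integration by parts bounds the first term of $D(x)$ by $2\|\varepsilon_G\|$ in absolute value.

Condition on the $Y_j$. The $D(X_i)$ are then i.i.d., and the mean of $Z$ is $\int_p^q(\mathbb E\varepsilon_F)\,d\widehat G$, which is at most $\beta$ in absolute value. Adding the squared mean and the variance, and taking expectations, we get

$$n\,\mathbb EZ^2\le n\beta^2+\mathbb ED(X_1)^2\le n\beta^2+8\,\mathbb E\|\varepsilon_G\|^2+2\,\mathbb E\int_0^\infty e(t,X)^2\,dG(t).$$

The variable $Z'$ is the average of the i.i.d. variables $\int_p^qe(t,Y_j)\,dF(t)$, and $|\mathbb EZ'|\le\beta$. Hence

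$$n\,\mathbb EZ'^2\le n\beta^2+\frac nm\,\mathbb E\int_0^\infty e(t,Y)^2\,dF(t).$$

Neither bound depends on $p$ or $q$. Both tend to zero by Condition 2, Lemma 1, (4) and dominated convergence. □

The main theorem now follows from the ordinary CLT.

*Proof of Theorem 1.* For $t\in J$, we have $n\,\mathbb E\varepsilon_G(t)^2\le n/m+n\beta^2$, which is bounded. Also $\mathbb E\eta^2\to0$, by Lemma 1 and because $\eta\le2$. By the Cauchy–Schwarz inequality, $\sqrt n\,\mathbb E|\rho(t)|\to0$ uniformly on $J$. Lemmas 2 and 3 thus give, uniformly over $[p,q]\subset J$,

$$\sqrt n\,\mathbb E\Big|\int_{G(p)}^{G(q)}(\widehat R-R)\,du-L(p,q)\Big|\to0 .\tag{7}$$

For $v_0\le c\le v$, let $L_c=L(p,q)$, where $[p,q]$ has endpoints $Q(v_0)$ and $Q(c)$. Then

$$\sup_{v_0\le c\le v}\sqrt n\,\mathbb E\Big|\int_{v_0}^c(\widehat C-C)\,du-L_c\Big|\to0 .\tag{8}$$

For the ODC, this is (7). For the ROC curve, apply (7) with the two samples exchanged. The exchange turns $R(u)$ into $1-ROC(1-u)$ and $L$ into $-L$, and the two signs cancel.

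Since $\int_p^q\mathbf 1\{x\le t\}\,dG(t)=G(q)-G(\pi_cx)$, and likewise for $F$,

$$L_c=\frac1m\sum_{j=1}^m\big(F(\pi_cY_j)-\mathbb EF(\pi_cY)\big)-\frac1n\sum_{i=1}^n\big(G(\pi_cX_i)-\mathbb EG(\pi_cX)\big).\tag{9}$$

The two averages are independent, and each has bounded i.i.d. terms. Hence $\sqrt nL_v\xrightarrow{\mathcal D}\sigma N$. We have $\sigma>0$ because $X$ falls on each side of $J$ with positive probability.

The function $\widehat C$ is nondecreasing with values in $[0,1]$, so $|\widehat A-\int_{v_0}^v\widehat C\,du|\le\Delta$. With (8) and Condition 2(d), this proves the first limit.

By Lemma 1, $\widehat Q(u)\to Q(u)$ in probability for $0<u<1$. Hence

$$\sup_x|\widehat G(\widehat\pi x)-G(\pi x)|\le\|\varepsilon_G\|+\max_{u\in\{v_0,v\}}|G(\widehat Q(u))-G(Q(u))|\xrightarrow{\mathbb P}0,\tag{10}$$

and the same holds for $F$. All these functions take values in $[0,1]$. So $s_X^2$ and $s_Y^2$ differ by $o_{\mathbb P}(1)$ from the sample variances of the $G(\pi X_i)$ and the $F(\pi Y_j)$. The law of large numbers gives $\widehat\sigma^2\to\sigma^2$ in probability, and the second limit follows. □

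The weighted case is obtained by integrating (8) against $\nu$.

*Proof of Theorem 2.* The total variation of $\widehat Ch$ is at most $\sup h$ plus that of $h$. Hence $\widehat A_h-\int_{v_0}^v\widehat Ch\,du=O(\Delta)$. By Fubini's theorem and (8),

$$\int_{v_0}^v(\widehat C-C)h\,du=\int\Big(\int_{v_0}^c(\widehat C-C)\,du\Big)\nu(dc)=\int L_c\,\nu(dc)+o_{\mathbb P}(n^{-1/2}).$$

By (9), $\int L_c\,\nu(dc)$ is the centered average of the $\psi(Y_j)$ minus that of the $\varphi(X_i)$. These variables are bounded, so $\sqrt n(\widehat A_h-A_h)\xrightarrow{\mathcal D}\sigma_hN$.

The function $\varphi$ for the ODC, and $\psi$ for the ROC curve, is constant on each side of $J$. The two constants differ by $\int(c-v_0)\,\nu(dc)=\int_{v_0}^vh>0$. Hence $\sigma_h>0$.

Finally, (10) holds for each $\pi_c$, and its left side is at most one. Dominated convergence with respect to $|\nu|$ gives $\mathbb E\|\widehat\varphi-\varphi\|\to0$, and likewise for $\psi$. As in the previous proof, $\widehat\sigma_h^2\to\sigma_h^2$ in probability. □

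It remains to justify the two statements about LP's variance.

*Proof of Proposition 1.* The substitution $t=Q(u)$ gives

$$G(\max J)-G(\pi X)=\int_{v_0}^v\mathbf 1\{X\le Q(u)\}\,g(Q(u))\,|Q'(u)|\,du .$$

By the Cauchy–Schwarz inequality, the variance of this integral is at most $v-v_0$ times the integral of the variance of its integrand. That is,

$$\operatorname{Var}G(\pi X)\le(v-v_0)\int_{v_0}^v\big[F(1-F)g^2\big](Q(u))\,Q'(u)^2\,du .$$

Adding $\lambda$ times the analogous bound for $F(\pi Y)$ gives $\sigma^2\le(v-v_0)\int_{v_0}^vV\,du\le(v-v_0)V_p$. The last assertion follows from Theorem 1. □

*Proof of Proposition 2.* We have $F(t-n^{-2/3})\le\mathbb E\widehat F(t)\le F(t)$, so the bias of both estimators is at most $n^{-2/3}$ everywhere. For $\mu>0$, we have $\int\delta^2=n^{2/3}$ and $\int\delta^{2+\mu}=n^{2(1+\mu)/3}$. The two ratios in LP's Condition 2(a) are therefore $n^{-1/3}$ and $n^{-\mu/6}$. Their remaining conditions are immediate.

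Both $G(\pi X)$ and $F(\pi Y)$ are uniform variables on $[0,1]$ projected onto $[1/4,3/4]$. Thus

$$\sigma^2=2\Big(\frac12\cdot\frac1{16}+\int_{-1/4}^{1/4}x^2\,dx\Big)=\frac1{12}.$$

Also $V(u)=2u(1-u)$ and

$$\int_{1/4}^{3/4}\big(1+2(3/4-u)\big)\,u(1-u)\,du=\frac{11}{64},\tag{11}$$

so $V_p=11/32$.

LP estimate $V(u)$, in their Equations (14) and (15), by a sum of two nonnegative terms. By Lemma 1, the first term tends to $u(1-u)$ in probability, uniformly in $u$. Dropping the second term bounds $\widehat V_p$ from below by a Riemann sum for (11), up to $o_{\mathbb P}(1)$. Theorem 1 then yields

$$\liminf_{n\to\infty}\,\mathbb P\big(\sqrt n\,|\widehat A-A|\le\widehat V_p^{1/2}\big)\ge\mathbb P\big(|N|\le\sqrt{33/16}\big)>\mathbb P(|N|\le1),$$

which rules out convergence to $N$. □
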